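# HOW WRONG CAN A REFERENCE BE? THE GLOBAL BIAS OF BURES–WASSERSTEIN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear regression on Bures–Wasserstein tangent features is biased when the reference covariance is misspecified. The existing risk expansion covers small reference displacement and small data spread, and gives no lower bound when its leading coefficient vanishes. We determine the bias, up to constant factors, for every reference and every signal. Under a density condition on the inputs, it has order $r^4\|q\|^2+r^6\delta^6\|B\|^2$, where $r$ is the spread, $\delta$ the reference mismatch modulo scale, $B$ the signal, and $q$ an explicit quadratic form. Neither $r$ nor $\delta$ needs to be small, and the constants remain valid as the candidate reference becomes singular. It follows that any nonzero signal identifies the reference up to scale. We also resolve the degenerate case of the local expansion and show that the population risk has spurious local minima. Finally, the minimax rate for learning the reference is $\min\{1,r^{-1}n^{-1/6}\}$, and least squares attains it.

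## 1 INTRODUCTION

Linearized optimal transport represents a distribution by its transport map from a fixed reference, so that linear methods apply to distributional covariates (Wang et al., 2013; Moosmüller & Cloninger, 2023). For multivariate Gaussians the underlying Bures–Wasserstein (BW) space is curved (Takatsu, 2011), and different references give different spaces of linear predictors. We ask how much risk a wrong reference adds once the regression has been refitted.

The closest work is *Mind the Curvature* (Anonymous, under review), cited below as MTC, whose model we use. Its main theorem (Theorem 2) states that a reference displaced by $t$ has excess risk

$$t^2r^4\,\mathcal C_S+O\{t^2r^4(|t|+r)\}\qquad\text{as }(t,r)\to(0,0),\tag{1}$$

where $r$ is the spread of the inputs. MTC gives a positivity criterion for $\mathcal C_S$ at the identity covariance, and only an upper bound on the risk when $\mathcal C_S=0$. Equation 1 does not say whether a distant reference can predict as well as the true one, or how accurately a reference can be learned. MTC lists reference-selection uncertainty as an open direction.

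Other analyses of a change of reference are local (Pennec, 2019; Guigui & Pennec, 2022) or concern exact compatibility of entire transport maps (Khurana et al., 2023). A scalar response observes a single linear functional of the map, and refitting may cancel part of its error. Appendix E gives further connections and credits the ideas used in the proofs.

Our contributions are:

- We prove matching upper and lower bounds on the bias over the whole cone of references, uniformly in the signal and the spread (Theorem 1). An accompanying expansion contains Equation 1 as a special case.
- We settle the degenerate cases. For inputs with a density and any displacement other than a rescaling, $\mathcal C_S$ vanishes exactly when the signal is proportional to the true reference. A nonzero signal of this kind has bias of order $t^4r^4$ (Corollary 1). The $r^4$ term can also cancel at a distant reference, which creates a spurious local minimum (Corollary 2).
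- We find the minimax rate for estimating the reference, with its dependence on the spread and without logarithmic factors (Theorem 2).

## 2 PROBLEM SETUP

Let $d\ge2$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $[M,N]=MN-NM$. For a polynomial $p$ on $\mathrm{Sym}(d)$, put $\|p\|=\sup_{\|V\|\le1}|p(V)|$. The transport matrix from $\mathcal N(0,R)$ to $\mathcal N(0,\Sigma)$ is

$$A_R(\Sigma)=R^{-1/2}(R^{1/2}\Sigma R^{1/2})^{1/2}R^{-1/2},$$

the unique positive definite solution of $ARA=\Sigma$.

Fix a generating reference $S$ with $\kappa^{-1}I\preceq S\preceq\kappa I$, a signal $B\in\mathrm{Sym}(d)$, and any $\bar r\in(0,1)$. For a random symmetric $U$ with $\|U\|_{\rm op}\le1$ and $0<r\le\bar r$, the model is

$$\Sigma=(I+rU)S(I+rU),\qquad Y=\alpha_\star+r\operatorname{tr}(BU)+\epsilon,\tag{2}$$

with $\mathbb E(\epsilon\mid U)=0$ and $\mathbb E\epsilon^2=\sigma^2$. Any other bound on $U$ can be absorbed into $r$.

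Since $A_{sR}=s^{-1/2}A_R$, the scale of a reference does not affect prediction. Every $R\succ0$ is a positive multiple of $DSD$ for a unique $D$ in

$$\mathcal D=\{D\succ0:\operatorname{tr}D=d\}.$$

We measure mismatch by $\delta=\|D-I\|\in[0,d)$. The bias after refitting is

$$\mathcal B_r(D)=\inf_{\alpha\in\mathbb R,\ W\in\mathrm{Sym}(d)}\mathbb E\big\{Y-\alpha-\operatorname{tr}[WA_{DSD}(\Sigma)]\big\}^2-\sigma^2 .$$

A lower bound needs a condition on the inputs. As MTC observes, an affine model interpolates any signal on an affinely independent support.

**Assumption A.** For some $m>0$, the law of $U$ is at least $m$ times Lebesgue measure on some ball of radius $m$ in $\mathrm{Sym}(d)$.

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(d,\kappa,\bar r,m)$. In particular, they do not depend on $D$, $B$ or $r$. We write $\Pi_U$ for the $L^2$ projection onto affine functions of $U$.

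## 3 METHODOLOGY

### 3.1 Structural bias at an arbitrary reference

Put $G=S^{-1}$. Define a symmetric matrix $C$, and for $V\in\mathrm{Sym}(d)$ a skew-symmetric matrix $\Omega=\Omega(V)$, by the linear equations

$$CS+SC=B,\qquad D\Omega G+G\Omega D=[V,D].\tag{3}$$

Both have unique solutions, and $\|C\|\asymp\|B\|$. The bias is governed by the quadratic form

$$q(V)=\langle[C,V],\Omega\rangle+\operatorname{tr}(C\Omega G\Omega^\top)\tag{4}$$

and the scalar

$$\lambda=\delta\|C_\circ\|+\delta^3\|C\|,\qquad C_\circ=C-a(I+D),\qquad a=\frac{\operatorname{tr}C}{2d}.\tag{5}$$

The matrix $C_\circ$ is traceless, and it vanishes exactly when $C$ is a multiple of $I+D$.

**Theorem 1 (Global prediction risk).** *Under Assumption A, for all $D\in\mathcal D$, $B\in\mathrm{Sym}(d)$ and $0<r\le\bar r$,*

$$\mathcal B_r(D)\asymp r^4\|q\|^2+r^6\delta^6\|B\|^2,\qquad \|q\|+\delta^3\|B\|\asymp\lambda .\tag{6}$$

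*If $C$ is neither positive definite nor negative definite, for example if $\operatorname{tr}B=0$, then*

$$\mathcal B_r(D)\asymp r^4\delta^2\|B\|^2.\tag{7}$$

*If Assumption A is weakened to nonsingularity of the covariance of $U$ on $\mathrm{Sym}(d)$, there is $r_0>0$ such that, for all $D$, $B$ and $r\le r_0$,*

$$\mathcal B_r(D)^{1/2}=r^2\|(I-\Pi_U)q(U)\|_{L^2}+O(r^3\lambda).\tag{8}$$

*In Equation 8, $r_0$ and the constant depend on the smallest eigenvalue of that covariance in place of $m$.*

Equation 6 implies $r^6\lambda^2\lesssim\mathcal B_r(D)\lesssim r^4\lambda^2$. At any fixed spread, the bias therefore has the order of the elementary expression $\lambda^2$. For $B\ne0$ it vanishes only when the candidate is a multiple of $S$. Thus the general possibility of distinct but predictively equivalent references, raised in MTC, reduces under Assumption A to rescaling.

The upper bound comes from an exact identity showing that the signal $C=I+D$ detects mismatch only at third order (Appendix A). The main step in the lower bound is to show that the quadratic and cubic parts of the error cannot cancel together, even when $D$ tends to $I$ or to a singular matrix (Appendix B). Holomorphic continuation then carries this information to every spread (Appendix C).

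### 3.2 When the local coefficient vanishes

Consider $D=I+tH$ with $H\neq0$ traceless. Removing the trace of a direction only rescales the reference and reparameterizes $t$. Let $\Omega_0(V)$ solve $\Omega_0G+G\Omega_0=[V,H]$.

**Corollary 1 (Complete local classification).** *Suppose Assumption A holds, and fix $H$ and $B\ne0$. Let $(t,r)\to(0,0)$, with remainders allowed to depend on $H$ and $B$. If $B$ is not a multiple of $S$, then*

$$\mathcal B_r(I+tH)=t^2r^4\{\mathcal C_S+O(|t|+r)\},\qquad \mathcal C_S=\big\|(I-\Pi_U)\langle[C,U],\Omega_0(U)\rangle\big\|_{L^2}^2>0 .$$

*If $B=cS$, then*

$$\mathcal B_r(I+tH)=t^4r^4\{\mathcal C_S'+O(|t|+r)\},\qquad \mathcal C_S'=\frac{c^2}{4}\big\|(I-\Pi_U)\operatorname{tr}\{\Omega_0(U)G\Omega_0(U)^\top\}\big\|_{L^2}^2>0 .$$

For a fixed signal, the bias is thus quadratic or quartic in the displacement. The worst case over signals is smaller still. At fixed $r$, Equation 6 gives $\inf_{\|B\|=1}\mathcal B_r(D)\asymp\delta^6$, with this order attained at $C\propto I+D$.

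### 3.3 Why residual minimization can stop at a wrong reference

The form $q$ can vanish far from the true reference. At $S=I$ we determine exactly when it does.

**Corollary 2 (Spurious local minima).** *Let $S=I$, $B\neq0$ and $D\ne I$. Then $q\equiv0$ if and only if*

$$D=uP+v(I-P),\qquad B\propto(3u+v)P+(u+3v)(I-P)\tag{9}$$

*for an orthogonal projection $P\notin\{0,I\}$ and positive $u\ne v$.*

*Suppose Assumption A holds and $B$ has exactly two distinct eigenvalues, with $0<b_2<b_1<3b_2$. Then, for all sufficiently small $r$, $\mathcal B_r$ has a local minimizer $D_r$ that is not global. As $r\to0$ with $B$ fixed, $\mathcal B_r(D_r)$ has exact order $r^6$, and $D_r$ converges to the multiple of $4B-(b_1+b_2)I$ in $\mathcal D$.*

For $d=2$, these signals form an open set. The stationarity guarantee for the descent method of MTC (its Theorem 4) therefore does not imply global optimality, even at the population level.

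### 3.4 Learning the reference

We now hold the input law fixed, so that all information about $S$ comes from the responses. Observe $n$ independent copies of

$$\Sigma=(I+rU)^2,\qquad Y=\alpha_\star+\operatorname{tr}\{BA_S(\Sigma)\}+\epsilon,$$

where $U$ satisfies Assumption A and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $U$. Fix $\sigma>0$ and $\kappa>1$, and let

$$\mathcal P=\{(\alpha_\star,B,S):\ \|B\|\ge1,\ \operatorname{tr}S=d,\ \kappa^{-1}I\preceq S\preceq\kappa I\}.$$

**Theorem 2 (Minimax rate).** *For all $n\ge1$ and $0<r\le\bar r$, with constants also depending on $\sigma$,*

$$\inf_{\widehat S}\sup_{\mathcal P}\mathbb E\|\widehat S-S\|\asymp\min\{1,\ r^{-1}n^{-1/6}\}.$$

*The rate is attained by any estimator $(\widehat\alpha,\widehat B,\widehat S)$, with $\widehat S\succ0$ and $\operatorname{tr}\widehat S=d$, whose training mean squared error is within $1/n$ of the infimum. At a fixed parameter and fixed $r$, its error is $O_P(n^{-1/2})$ if $B$ is not a multiple of $S$, and $O_P(n^{-1/4})$ otherwise.*

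The search for $\widehat S$ need not be restricted to a compact class of references. The proof is in Appendix D.

## 4 EXACT COVARIANCE EXAMPLES

All three regimes can be checked by hand. Take $d=2$, $S=I$, $D=\operatorname{diag}(1+t,1-t)$ with $0<|t|<1$, and $B=\operatorname{diag}(b_1,b_2)$. For $T=\left(\begin{smallmatrix}x&z\\z&y\end{smallmatrix}\right)\succ0$,

$$A_{D^2}(T^2)D=T\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix},\qquad \phi=\arctan\frac{-2tz}{(1+t)x+(1-t)y}.$$

Indeed, this rotation makes $D$ times the right side symmetric and positive definite. The signal $\operatorname{tr}(BT)$ therefore differs from an available predictor by

$$(b_1x+b_2y)(1-\cos\phi)+(b_1-b_2)z\sin\phi .$$

As in the example of MTC, let the three entries of $U$ be independent and uniform on $[-1,1]$. This law is covered after rescaling $r$. Equation 18 below gives Table 1.

**Table 1:** Bias as $r\to0$. Each entry holds with relative error $O(r)$, uniformly over $0<|t|<1$.

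| Signal $B$ | Leading error at $T=I+V$ | $\mathcal B_r(D)$ |
|---|---|---|
| $\operatorname{diag}(1,-1)$ | $-2tV_{12}^2$ | $\frac{16}{45}t^2r^4$ |
| $I$ | $t^2V_{12}^2$ | $\frac{4}{45}t^4r^4$ |
| $\operatorname{diag}(2+t,2-t)$ | $-\frac12t^3V_{12}^2(V_{11}-V_{22})$ | $\frac{2}{135}t^6r^6$ |

The first row recovers the coefficient $16/45$ of MTC. The second is its zero-coefficient example, and the third is the cancellation in Equation 9.

## 5 CONCLUSION AND LIMITATIONS

The bias from a wrong BW reference is determined, up to constants, by the second- and third-order parts of the feature error. This gives identifiability up to scale, a full local classification, spurious minima, and the minimax rate for reference learning.

The analysis assumes centered Gaussians, exactly observed covariances, and bounded inputs. The lower-bound constants come from compactness, so they are not explicit and may depend on the dimension. Theorem 2 requires approximate global minimization, and we do not give an efficient algorithm for it.

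## A GEOMETRIC ORIGIN AND UNIFORM BOUNDS

For $T=I+V\succ0$ and any square matrix $M$, define

$$X(V)=A_{DSD}(TST)\,D,\qquad b_M(V)=2\operatorname{tr}\{M(T-X)S\},\qquad b=b_C .$$

Then $X(0)=I$ and

$$XSX^\top=TST,\qquad X\in L:=\{Z:DZ\text{ is symmetric}\}.\tag{10}$$

Let $K=\{V\in\mathrm{Sym}(d):\|V\|_{\rm op}\le\bar r\}$, and let $K^\eta$ be its open $\eta$-neighborhood among complex symmetric matrices. Transposes never include complex conjugation.

### A.1 Holomorphic extension

**Lemma 1.** *There is $\eta>0$, depending only on $(d,\kappa,\bar r)$, such that $X$ extends holomorphically to $K^\eta$ and satisfies there*

$$\|X-T\|\lesssim\delta,\qquad |b_M|\lesssim\delta\|M\|,\qquad |b|\lesssim\lambda .$$

*The same bounds hold for derivatives in $V$ up to order four.*

*Proof.* Fix $V\in K$, and write $\Sigma=TST$ and $A=XD^{-1}\succ0$. By Equation 10, $X$ and $X^{-1}$ are bounded independently of $D$. The derivative at $X$ of the quadratic map $F:L\to\mathrm{Sym}(d)$, $F(X)=XSX^\top$, is

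$$Z\mapsto\Sigma^{1/2}(W+W^\top)\Sigma^{1/2},\qquad W=\Sigma^{-1/2}ZX^{-1}\Sigma^{1/2}.$$

The matrix $ZX^{-1}=(ZD^{-1})A^{-1}$ is the product of a symmetric and a positive definite matrix, so its eigenvalues are real. Hence

$$\|W+W^\top\|^2=2\|W\|^2+2\operatorname{tr}W^2\ge2\|W\|^2\gtrsim\|Z\|^2 .$$

Since $\dim L=\dim\mathrm{Sym}(d)$, the derivative is invertible with uniformly bounded inverse. The second derivative of $F$ is also uniformly bounded.

The holomorphic inverse function theorem now gives a uniformly bounded solution of Equation 10 on a complex ball of uniform radius about each point of $K$. Take this radius below $(1-\bar r)/2$, so that $T^{-1}$ stays bounded. At real points the solution is real by local uniqueness. There $XD^{-1}$ is symmetric, invertible and continuous, so it remains positive definite and equals the transport matrix. The local solutions therefore agree on overlaps, by the identity theorem.

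For $\delta\ge1/2$, boundedness gives $\|X-T\|\lesssim\delta$. For $\delta\le1/2$, the triple $(S,D,V)$ ranges over a compact set near which $X$ is jointly analytic, and $X=T$ at $D=I$. The same bound follows after decreasing $\eta$. This also gives the bound on $b_M$.

Put $E=T^{-1}X-I=O(\delta)$. Equation 10 gives $(I+E)S(I+E)^\top=S$, and thus

$$ES+SE^\top=-ESE^\top,\qquad (T-X)S=-TES=XSE^\top .$$

Because $T$ and $DX$ are symmetric, $b_I=\operatorname{tr}(TESE^\top)$ and $b_D=-\operatorname{tr}(DXESE^\top)$. Adding these gives the exact identity

$$b_{I+D}=\operatorname{tr}\{(T-DX)ESE^\top\}=O(\delta^3).$$

Therefore $|b|=|b_{C_\circ}+ab_{I+D}|\lesssim\lambda$. Halving $\eta$ and applying Cauchy's estimates bounds the derivatives. □

### A.2 Normalized features and the quadratic term

Define the symmetric matrix $\Phi(V)$ by

$$\Phi S+S\Phi=(X-I)S+S(X-I)^\top .$$

The derivative of $F$ at $I$ is a bijection from $L$ to $\mathrm{Sym}(d)$. Hence $\Phi$ and $A_{DSD}$ are invertible affine functions of each other, and they generate the same predictors. By Equations 3 and 10,

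$$b(V)=\operatorname{tr}\{B(V-\Phi(V))\}=\operatorname{tr}\big[C\{(X-I)S(X-I)^\top-VSV\}\big].$$

Let $Z$ be the linear term of $X$ at $V=0$. Equation 10 says that $(Z-V)S$ is skew-symmetric and $DZ$ is symmetric. Thus $Z=V+\Omega G$, with $\Omega$ as in Equation 3. That equation has a unique solution because

$$\langle D\Omega G+G\Omega D,\Omega\rangle=2\operatorname{tr}(D\Omega G\Omega^\top)>0\quad\text{for }\Omega\neq0.$$

Since $ZSZ^\top-VSV=[\Omega,V]+\Omega G\Omega^\top$, the quadratic term of $b$ is $q$. Write $q_3$ for its cubic term. Lemma 1 gives, on $K^\eta$,

$$\Phi(V)=V+O(\|V\|^2),\qquad b=q+q_3+O(\lambda\|V\|^4),\qquad\|q\|+\|q_3\|\lesssim\lambda .\tag{11}$$

## B THIRD-ORDER NONDEGENERACY

**Proposition 1.** *Uniformly in $S$, $D$ and $C$:*

- *(a)* $\|q\|+\|q_3\|\gtrsim\lambda$.
- *(b)* $\|q\|+\delta^3\|C\|\gtrsim\lambda$.
- *(c) If $C$ is not definite, then* $\|q\|\gtrsim\lambda\asymp\delta\|C\|$.

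We first write $q$ in terms of parameters that stay bounded as $D$ degenerates. We then study its zeros in the closure of this parameter set.

### B.1 Bounded parameters

All quantities are invariant under simultaneous orthogonal conjugation, so take $D=\operatorname{diag}(\nu_1,\dots,\nu_d)\ne I$. Put

$$w_{ij}=\frac{\nu_i}{\nu_i+\nu_j},\qquad\tau_{ij}=\frac{\nu_j-\nu_i}{\delta(\nu_i+\nu_j)} .$$

Considering $\delta\le1/2$ and $\delta\ge1/2$ separately shows that $|\tau_{ij}|\le2$. For $\omega=\Omega/\delta$, Equation 3 becomes

$$w_{ij}(\omega G)_{ij}-w_{ji}(\omega G)_{ji}=\tau_{ij}V_{ij}.\tag{12}$$

This system has a unique skew-symmetric solution $\omega(G,V)$ for every $G\succ0$, every antisymmetric $\tau$, and all weights $w_{ij}\ge0$ with $w_{ij}+w_{ji}=1$, including zero weights. Indeed, a homogeneous solution has $(\omega G)_{ij}(\omega G)_{ji}\ge0$ for all $i,j$, so

$$0\le\operatorname{tr}\{(\omega G)^2\}=-\|G^{1/2}\omega G^{1/2}\|^2 .$$

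Consequently the quadratic form

$$Q(G,V)=\langle[\Gamma,V],\omega\rangle+\operatorname{tr}\{(\delta\Gamma-\Xi)\,\omega G\omega^\top\}$$

and its derivatives in $G$ are continuous in $(G,w,\tau,\delta,\Gamma,\Xi)$.

We have $q=Q(G,\cdot)$ for each of the two choices

$$\text{(I)}\quad\Gamma=\delta C,\ \ \Xi=0;\qquad\qquad\text{(II)}\quad\Gamma=\delta C_\circ,\ \ \Xi=a\delta^2(D-I).$$

Choice (I) is Equation 4. Choice (II) follows from $\langle[D,V],\Omega\rangle=-2\operatorname{tr}(D\Omega G\Omega^\top)$. For given $D$ and $C$, neither choice depends on $G$.

### B.2 Zeros of the quadratic form

Split the coordinates into at least two blocks, with subspaces $\mathcal E_\ell$ and projections $P_\ell$. Suppose that:

- $w_{ij}$ and $\tau_{ij}$ depend only on the blocks containing $i$ and $j$;
- $(w_{ij},\tau_{ij})=(1/2,0)$ within a block, and $\tau_{ij}\ne0$ across blocks;
- $\Gamma$ is symmetric and $\Xi=\sum_\ell\xi_\ell P_\ell$.

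In the next lemma, subscripts refer to blocks.

**Lemma 2.** *If $Q(G,\cdot)\equiv0$, then $\Gamma$ is block diagonal. Take any two blocks, labeled 1 and 2, and any eigenvalues $\gamma_1$ of $\Gamma_{11}$ and $\gamma_2$ of $\Gamma_{22}$. Put*

$$\beta=\frac{\gamma_1-\gamma_2}{\tau_{12}},\qquad p_1=2w_{21}\beta+\delta\gamma_2-\xi_2,\qquad p_2=2w_{12}\beta+\delta\gamma_1-\xi_1 .$$

*There are unit vectors $x,y$ such that $g_1=x^\top Gx$ and $g_2=y^\top Gy$ satisfy*

$$g_1p_1+g_2p_2=0.\tag{13}$$

*If also $\partial_sQ(G_s,\cdot)|_{s=0}\equiv0$ for $G_s=(I+sP_1)^{-1}G(I+sP_1)^{-1}$, then $p_1=p_2=0$.*

*Proof.* Call a skew-symmetric matrix *attainable* if it equals $\omega(G,V)$ for some $V$. By Equation 12, $\omega$ is attainable exactly when the diagonal blocks of $\omega G+G\omega$ vanish. The remaining equations then determine the off-diagonal blocks of $V$.

Adding a symmetric block-diagonal $N$ to $V$ leaves $\omega$ unchanged. Since $Q(G,\cdot)\equiv0$,

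$$\langle[\Gamma,N],\omega\rangle=0\quad\text{for all such }N\text{ and all attainable }\omega.\tag{14}$$

*Step 1: $\Gamma$ is block diagonal.* The skew-symmetric matrix $[\Gamma,P_\ell]$ has zero diagonal blocks. The solution of $\omega G+G\omega=[\Gamma,P_\ell]$ is therefore attainable. Equation 14 with $N=P_\ell$ gives $\operatorname{tr}(\omega G\omega^\top)=0$. Thus $\omega=0$ and $[\Gamma,P_\ell]=0$.

*Step 2: if $G_{12}\ne0$, then $\Gamma_{11}$ and $\Gamma_{22}$ are scalar.* Write $x\wedge y=xy^\top-yx^\top$. Choose $y\in\mathcal E_2$ with $z=P_1Gy\ne0$, and suppose $\Gamma_{11}$ is not scalar. There are $x\in\mathcal E_1$ and a symmetric $N$ supported on block 1 such that

$$x\wedge z=[\Gamma,N]\ne0 .$$

If $z$ is not an eigenvector of $\Gamma$, take $x=\Gamma z$ and $N=zz^\top$. Otherwise take an eigenvector $x\in\mathcal E_1$ with a different eigenvalue, and let $N$ be a multiple of $xz^\top+zx^\top$.

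By solving a Lyapunov equation in each block, we can add a block-diagonal skew-symmetric matrix to $x\wedge y$ to obtain an attainable $\omega$. Its first block satisfies

$$\omega_{11}G_{11}+G_{11}\omega_{11}=-x\wedge z .$$

Pairing with $\omega_{11}$ and using Equation 14 gives $\omega_{11}=0$. Then $x\wedge z=0$, a contradiction. The same argument applies to block 2.

*Step 3: a rank-two test.* Choose unit eigenvectors $x\in\mathcal E_1$ and $y\in\mathcal E_2$ for $\gamma_1$ and $\gamma_2$ such that

$$P_1Gy\in\mathbb Rx,\qquad P_2Gx\in\mathbb Ry .$$

If $G_{12}=0$, any such eigenvectors work. Otherwise Step 2 lets us take a pair of singular vectors of $G_{12}$. These relations also hold for $G_s$, and they make $\omega=x\wedge y$ attainable for each small $s$.

Let $V_s$ be the corresponding solution of Equation 12 with zero diagonal blocks. It is smooth in $s$. With $g_1(s)=x^\top G_sx=(1+s)^{-2}g_1$, we have

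$$\tau_{12}\,x^\top V_sy=w_{12}g_2+w_{21}g_1(s),\qquad\langle[\Gamma,V_s],\omega\rangle=2(\gamma_1-\gamma_2)\,x^\top V_sy,$$

$$\operatorname{tr}\{(\delta\Gamma-\Xi)\omega G_s\omega^\top\}=(\delta\gamma_1-\xi_1)g_2+(\delta\gamma_2-\xi_2)g_1(s).$$

Hence $Q(G_s,V_s)=(1+s)^{-2}g_1p_1+g_2p_2$. Setting $s=0$ proves Equation 13.

Under the additional hypothesis, the derivative of $Q(G_s,V_s)$ at $0$ vanishes, since the derivative of $Q(G,\cdot)\equiv0$ in $V$ is also zero. Thus $p_1=0$, and then $p_2=0$. □

For choice (I), the relation $\delta\tau_{12}=w_{21}-w_{12}$ gives

$$\tau_{12}p_1=2w_{21}\gamma_1-\gamma_2,\qquad\tau_{12}p_2=\gamma_1-2w_{12}\gamma_2,$$

and Equation 13 becomes

$$(2w_{21}g_1+g_2)\gamma_1=(g_1+2w_{12}g_2)\gamma_2.\tag{15}$$

### B.3 The cubic term controls a change of center

Let $P$ be an orthogonal projection commuting with $D$, and put $J=I+sP$ for small $s$. We show the dependence on $S$ by a superscript, holding $D$ and $C$ fixed. Uniqueness of the transport matrix gives

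$$X^S(JTJ-I)=JX^{JSJ}(T-I)J .$$

Since $J^{-1}CJ=C+sJ^{-1}[C,P]$, it follows that

$$b^S_C(J^2-I+JVJ)=b_C^{JSJ}(V)+s\,b^{JSJ}_{J^{-1}[C,P]}(V).$$

Take the quadratic Taylor term in $V$, and then differentiate at $s=0$. The left side involves only the second and third derivatives of $b_C^S$ at $0$. Lemma 1 bounds the contribution of the last term. With $G_s=J^{-1}GJ^{-1}$, and for either choice (I) or (II), we obtain

$$\big\|\partial_sQ(G_s,\cdot)|_{s=0}\big\|\lesssim\|q\|+\|q_3\|+\|[\Gamma,P]\|.\tag{16}$$

Here we used $\delta[C,P]=[\Gamma,P]$.

### B.4 Proof of Proposition 1

If $\|C_\circ\|<|a|$, then $C=a(I+D)+C_\circ$ is definite. So in (c) we have $|a|\le\|C_\circ\|$, which gives $\lambda\asymp\delta\|C\|$.

Suppose one of the three lower bounds fails. By homogeneity in $C$, there is a sequence of triples $(S,D,C)$ with $\lambda=1$ along which its left side tends to zero. In particular, $q\to0$. Take every $D$ diagonal, and pass to a subsequence on which $G$, $\delta$, $w$, $\tau$ and $H=(D-I)/\delta$ converge.

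*Case 1: $\delta$ has a positive limit.* Here $\|C\|$ stays bounded above and away from zero, so (b) cannot fail. Use choice (I), and pass to a subsequence on which $\Gamma$ has a nonzero limit. Put $i$ and $j$ in the same block when $\nu_i/\nu_j\to1$. There are at least two blocks, since otherwise $D\to I$. The limiting parameters satisfy the conditions of Section B.2, and $Q(G,\cdot)\equiv0$.

By Lemma 2 and Equation 15, eigenvalues of the limit $\Gamma$ in different blocks are positive multiples of each other. Thus $\Gamma$ is definite. Definiteness is an open condition, so (c) cannot fail.

If (a) fails, then also $q_3\to0$. Since the limit $\Gamma$ is block diagonal, Equation 16 with $P=P_1$ supplies the additional hypothesis of Lemma 2. Hence

$$\gamma_2=2w_{21}\gamma_1,\qquad\gamma_1=2w_{12}\gamma_2 .$$

But $w_{12}\ne1/2$, so $4w_{12}w_{21}<1$. This forces $\gamma_1=0$, contradicting definiteness.

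*Case 2: $\delta\to0$.* Use choice (II), so that $\Xi=\chi H$ with $\chi=a\delta^3$. Both $\Gamma$ and $\chi$ are bounded, and we pass to their limits. These satisfy

$$\operatorname{tr}\Gamma=0,\qquad\|\Gamma\|+2\sqrt d\,|\chi|=\lim\lambda=1 .$$

The limit $H=\operatorname{diag}(h_i)$ is traceless with unit norm, and the limiting weights are $w_{ij}=1/2$ and $\tau_{ij}=(h_j-h_i)/2$. Take the eigenspaces of $H$ as blocks. There are at least two, and Lemma 2 applies with

$$p_1=\beta-\chi h_2,\qquad p_2=\beta-\chi h_1,$$

where $h_1\ne h_2$ are the values of $H$ on the two chosen blocks.

We claim that $\chi=0$.

- In (a), Equation 16 and Lemma 2 give $p_1=p_2=0$, so $\chi(h_1-h_2)=0$.
- In (b), $|\chi|\lesssim\delta^3\|C\|\to0$ along the sequence.
- In (c), $|\chi|\le\delta^3\|C_\circ\|\le\delta^2\to0$ along the sequence.

Equation 13 now gives $\beta=0$ for every pair of eigenvalues in different blocks. Hence $\Gamma$ is scalar. It is also traceless, so $\Gamma=0$, contradicting the normalization. □

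## C PROOFS OF THE GLOBAL RISK RESULTS

### C.1 A norm comparison

Let $\mathcal O=\bar r^{-1}K^\eta$. This bounded convex open set contains the real operator-norm unit ball, and $r\mathcal O\subset K^\eta$ for $r\le\bar r$. By Section A.2, the differences between the conditional mean and the predictors available at $D$ are exactly the functions

$$g(U)=b(rU)+c_0+r^{-1}\operatorname{tr}\{W\Phi(rU)\},\qquad c_0\in\mathbb R,\quad W\in\mathrm{Sym}(d).$$

**Lemma 3.** *Under Assumption A, every such $g$ satisfies*

$$\|g\|_{L^2}\asymp\sup_{\mathcal O}|g|\asymp\mu:=|c_0|+\|W\|+r^2\|q\|+r^3\lambda.\tag{17}$$

*Proof.* Equation 11 gives $\|g\|_{L^2}\le\sup_{\mathcal O}|g|\lesssim\mu$. The homogeneous Taylor terms of $g$ of degrees zero to three are

$$c_0,\qquad\operatorname{tr}(WU),\qquad r^2q+O(\|W\|),\qquad r^3q_3+O(\|W\|).$$

The sum of their norms is therefore at least a constant times $|c_0|+\|W\|+r^2\|q\|+r^3\|q_3\|$. By Proposition 1(a) and $r<1$, this is at least a constant times $\mu$.

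Suppose $\|g\|_{L^2}/\mu\to0$ along some sequence of parameters and of laws satisfying Assumption A. By Montel's theorem, a subsequence of $g/\mu$ converges locally uniformly on $\mathcal O$. The limit has a nonzero Taylor polynomial of degree at most three. Along a further subsequence, the centers of the balls in Assumption A converge. The limit function then vanishes on a real open ball, and hence on all of $\mathcal O$. This is a contradiction. □

### C.2 Proof of Theorem 1

Minimizing Equation 17 over $c_0$ and $W$ gives

$$\mathcal B_r(D)^{1/2}\asymp r^2\|q\|+r^3\lambda .$$

Equation 11 and Proposition 1(b) give $\lambda\asymp\|q\|+\delta^3\|B\|$. Together these prove Equation 6. Proposition 1(c) then gives Equation 7. If $\operatorname{tr}B=2\operatorname{tr}(CS)=0$, then $C$ cannot be definite.

For the expansion, let $\Pi_r$ project onto the span of $1$ and the entries of $\Phi(rU)/r$. These entries equal those of $U$ up to $O(r)$, uniformly in $D$. The Gram matrix of $1$ and the distinct entries of $U$ is nonsingular, so $\|\Pi_r-\Pi_U\|_{L^2\to L^2}\lesssim r$ for $r\le r_0$. Since $\mathcal B_r(D)^{1/2}=\|(I-\Pi_r)b(rU)\|_{L^2}$, Equation 11 yields

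$$\mathcal B_r(D)^{1/2}=\big\|(I-\Pi_U)(r^2q+r^3q_3)\big\|_{L^2}+O(r^3\|q\|+r^4\lambda).\tag{18}$$

Equation 8 follows from $\|q\|+\|q_3\|\lesssim\lambda$. □

**Remark (Discrete inputs).** Suppose only that no nonzero polynomial of degree at most three vanishes almost surely at $U$. By Proposition 1(a), the first term in Equation 18 then has order $r^2\|q\|+r^3\lambda$, and the remainder is $O(r)$ times this. Equations 6 and 7 therefore hold for small $r$, with constants depending on the law of $U$.

### C.3 Proof of Corollary 1

Equation 3 gives $\Omega=t\Omega_0+O(t^2)$. Hence $q=t\langle[C,V],\Omega_0\rangle+O(t^2)$ and $\lambda=O(|t|)$. Squaring Equation 8 gives the first expansion. This step uses only nonsingularity of the covariance, so it recovers Equation 1 under the hypotheses of MTC.

If $B$ is not a multiple of $S$, then $C$ is not scalar and $\|C_\circ\|$ stays away from zero as $t\to0$. By Equation 6, so does $\|q\|/|t|$. The quadratic form $\langle[C,V],\Omega_0(V)\rangle$ is therefore nonzero. It cannot agree with an affine function on a ball, so $\mathcal C_S>0$.

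If $B=cS$, then $C=cI/2$ and $C_\circ=-ctH/4$. Thus $\lambda=O(t^2)$ and

$$q=\tfrac c2t^2\operatorname{tr}(\Omega_0G\Omega_0^\top)+O(|t|^3).$$

The leading form is nonzero because $H$ is not scalar. Squaring Equation 8 gives the second expansion, with $\mathcal C_S'>0$. □

### C.4 Proof of Corollary 2

Suppose $q\equiv0$. Apply Lemma 2 with choice (I), $G=I$, and the eigenspaces of $D$ as blocks. For blocks with eigenvalues $u\neq v$, Equation 15 reads

$$(u+3v)\gamma_1=(3u+v)\gamma_2 .$$

Thus $B$ is a nonzero scalar on each block. Three distinct eigenvalues $u,v,w$ would require

$$0=(3u+v)(3v+w)(3w+u)-(u+3v)(v+3w)(w+3u)=6(u-v)(v-w)(u-w),$$

which is impossible. This proves Equation 9.

Conversely, suppose $D$ and $C$ take the scalar values $(u,v)$ and $(c_1,c_2)$ on two blocks. With $k=(v-u)/(u+v)$, Equation 4 gives

$$q(V)=\{2(c_1-c_2)k+(c_1+c_2)k^2\}\,\|PV(I-P)\|^2 .$$

This vanishes when $(c_1,c_2)\propto(3u+v,\,u+3v)$.

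For the stated $B$, Equation 9 has a unique solution $D^\dagger\in\mathcal D\setminus\{I\}$, given by $(u,v)\propto(3b_1-b_2,\,3b_2-b_1)$. Take a closed ball in $\mathcal D\setminus\{I\}$ centered at $D^\dagger$. Lemma 3 with $B=0$ shows that the feature Gram matrix is nonsingular. So $\mathcal B_r$ is continuous and has a minimizer $D_r$ on this ball. Equation 6 gives

$$r^4\|q_{D_r}\|^2\lesssim\mathcal B_r(D_r)\le\mathcal B_r(D^\dagger)\lesssim r^6\|B\|^2,$$

where $q_{D}$ denotes the form at $D$. Since $D^\dagger$ is the only zero of $D\mapsto q_D$ in the ball, $D_r\to D^\dagger$. For small $r$, the point $D_r$ is therefore interior and is a local minimizer. The mismatch $\delta$ is bounded below on the ball, so $\mathcal B_r(D_r)$ has exact order $r^6$, whereas $\mathcal B_r(I)=0$. □

## D PROOF OF THE MINIMAX RATE

### D.1 Reduction to the centered model

For $J\succ0$, uniqueness of the transport matrix gives

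$$A_{JRJ}(J^{-1}\Sigma J^{-1})=J^{-1}A_R(\Sigma)J^{-1}.$$

Take $J=S^{-1/4}$. The model of Section 3.4 becomes Equation 2, with reference $S'=S^{1/2}$, signal $B'=JBJ$, and

$$I+rU'=S^{-1/4}\{S^{1/2}(I+rU)^2S^{1/2}\}^{1/2}S^{-1/4}.$$

We have $\|B'\|\gtrsim1$, and $B'\propto S'$ exactly when $B\propto S$. Operator monotonicity of the square root gives $\|U'\|_{\rm op}\le1$.

The map $rU\mapsto rU'$ is a diffeomorphism of $\{V\succ-I\}$ that depends smoothly on $S$. Both it and its inverse are uniformly Lipschitz on $K$. Thus $U\mapsto U'$ is open and bi-Lipschitz, uniformly in $r$ and $S$. It follows that $U'$ satisfies Assumption A with a uniform constant.

Write $J\widehat SJ=s\widehat DS'\widehat D$ with $s>0$ and $\widehat D\in\mathcal D$. Let $\widehat\delta$ and $\widehat\lambda$ be the corresponding values of $\delta$ and $\lambda$. Then $\widehat S/s=S+O(\widehat\delta)$. Taking traces gives $1/s=1+O(\widehat\delta)$. Since $\|\widehat S\|\le d$,

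$$\|\widehat S-S\|\lesssim\widehat\delta .$$

### D.2 Upper bound

Let $g$ be the conditional mean minus the fitted predictor, as a function of $U'$. By Lemma 3, either $g=0$ or $g/\|g\|_{L^2}$ belongs to the class $\mathcal F$ of holomorphic functions on $\mathcal O$ bounded by a fixed constant. Put

$$\zeta_1=\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_if(U_i')\Big|,\qquad\zeta_2=\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(U_i')^2-\mathbb Ef(U')^2\Big| .$$

The functions $f$ and $f^2$ lie in a fixed ball of the Hilbert space of square-integrable holomorphic functions on $\mathcal O$. By the mean value inequality, evaluation at a real point $V$ with $\|V\|_{\rm op}\le1$ is represented by an element $k_V$ of uniformly bounded norm. Cauchy–Schwarz bounds $\zeta_1$ and $\zeta_2$ by constant multiples of the norms of

$$\frac1n\sum_i\epsilon_ik_{U_i'}\qquad\text{and}\qquad\frac1n\sum_i(k_{U_i'}-\mathbb Ek_{U'}).$$

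The summands are independent and centered, so $\mathbb E\zeta_1^2+\mathbb E\zeta_2^2\lesssim1/n$.

Comparing the training error of the estimator with that of the true parameter gives

$$\frac1n\sum_ig(U_i')^2\le2\zeta_1\|g\|_{L^2}+\frac1n .$$

On the event $\{\zeta_2\le1/2\}$, the left side is at least $\|g\|_{L^2}^2/2$. On this event, Theorem 1 therefore yields

$$r^6\widehat\delta^6\lesssim r^6\widehat\lambda^2\lesssim\|g\|_{L^2}^2\le16\zeta_1^2+4/n .$$

The complement has probability $O(1/n)$, and $\widehat\delta<d$ always. Jensen's inequality gives $\mathbb E\widehat\delta\lesssim\min\{1,r^{-1}n^{-1/6}\}$.

At a fixed parameter and fixed $r$, the same display gives $\widehat\delta\to0$ in probability and $\widehat\lambda=O_P(n^{-1/2})$. By Equation 5, as $\delta\to0$, $\lambda$ has order $\delta$ if $B'$ is not a multiple of $S'$, and order $\delta^2$ otherwise. This proves the two pointwise rates.

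### D.3 Lower bound

Let $P$ be a rank-one orthogonal projection. For small $t>0$, put $u=1+(d-1)t$, $v=1-t$, and

$$D=uP+v(I-P),\qquad B_0=(3u+v)P+(u+3v)(I-P),\qquad s=d/\operatorname{tr}(D^2).$$

Compare two parameters with zero intercept,

$$(S_0,B_0)=(I,B_0),\qquad(S_1,B_1)=(sD^2,\ \sqrt s\,DB_0).$$

The matrix $B_1$ is symmetric because $D$ and $B_0$ commute. For $t$ below a constant, both parameters lie in $\mathcal P$, and $\|S_1-S_0\|\asymp t$.

With $T=I+rU$, the two regression functions are $\operatorname{tr}(B_0T)$ and $\operatorname{tr}\{B_0X(rU)\}$, so their difference is $b(rU)$. Corollary 2 gives $q\equiv0$, and Equation 6 then gives $\lambda\lesssim t^3$. By Equation 11, $|b(rU)|\lesssim r^3t^3$. The Kullback–Leibler divergence between the two sample laws is therefore

$$\mathrm{KL}=\frac{n}{2\sigma^2}\,\mathbb E\,b(rU)^2\lesssim nr^6t^6 .$$

Choose $t=c\min\{1,r^{-1}n^{-1/6}\}$, with $c$ small enough that $\mathrm{KL}\le1/2$. Le Cam's two-point inequality and Pinsker's inequality (Tsybakov, 2009, Chapter 2) give, for every estimator,

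$$\max_{j=0,1}\mathbb E_j\|\widehat S-S_j\|\ge\frac{\|S_1-S_0\|}{4}\Big(1-\sqrt{\mathrm{KL}/2}\Big)\gtrsim t .$$

This completes the proof of Theorem 2. □

## E FURTHER CONNECTIONS TO TRANSPORT GEOMETRY AND SINGULAR MODELS

**Gaussian transport.** The model, the profiled risk, and the device of dividing the features by $r$ are from MTC. Its commutator coefficient is the first-order term of Equation 4 at $S=I$. Representing a covariance by a matrix factor, as in Equation 10, is standard (Takatsu, 2011; Bhatia et al., 2019). The matrix $I+E$ in Lemma 1 is the holonomy of a Gaussian transport triangle, studied by Abdelgalil & Georgiou (2024). Zero weights in Equation 12 correspond to block-triangular factors, in analogy with the Knothe limit of Carlier et al. (2010).

**Singular statistical models.** Proving an inverse bound by normalizing a hypothetical bad sequence and analyzing its limit is a familiar method for finite mixtures (Chen, 1995; Heinrich & Kahn, 2018). Heinrich & Kahn show that one extra mixture component gives a local minimax rate of $n^{-1/6}$, despite faster pointwise rates. In the present model, the same exponent arises from the cubic identity for $b_{I+D}$. Proposition 1 proves the nondegeneracy that plays the role of their strong identifiability condition.
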